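# The Price of Unknown Lifetimes in Streaming Restless Multi-Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Streaming Bandits model of Mate et al., partially observed two-state arms join a restless bandit and leave after a lifetime that the planner learns on arrival. We ask what that knowledge is worth. For a steady stream with $N$ arms present on average and a large budget of $k$ pulls per day, we show the following. (1) As $N/k$ grows, hiding the lifetimes reduces the optimal intervention benefit by a worst-case factor of $(\frac16+o(1))\ln^2(N/k)$. This covers heterogeneous arms and arbitrary bounded lifetime distributions, and does not assume indexability. (2) The factor is attained by an efficient policy that depends on the population only through two scalars. (3) The answer is governed by what the planner observes. It is $\Theta(\log(N/k))$ if states are always visible, and $\Theta(N/k)$ if even the state at enrollment is hidden.

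**Keywords:** Restless Multi-Armed Bandits; Streaming Bandits; Unknown Horizon; Value of Information

## 1 Introduction

Community health programs rely on a few workers to keep many patients adherent to treatment. A call today can improve adherence for weeks, but only if the patient stays in the program. Mate et al. [1] captured this in the *streaming restless multi-armed bandit* (S-RMAB), in which arms arrive over time and have finite lifetimes. They observed that the Whittle index falls as departure approaches, and designed fast algorithms that take the residual lifetime as an input.

That input is often unavailable, because patients move, change providers or withdraw. The experiments in [1] show that one policy that ignores lifetimes performs poorly. They leave open how much of the loss is due to that policy and how much is forced by the missing information.

Our **contribution** is to determine the unavoidable loss. We compare the best planner that is told each lifetime with the best planner that sees departures only when they occur.

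| What is observed, besides the states of pulled arms | Worst-case ratio |
|---|---|
| Every state on every day | $\Theta(\log(N/k))$ |
| The state at enrollment, as in [1] | $(\frac16+o(1))\ln^2(N/k)$ |
| Nothing (only a prior is given) | between $N/(4k)$ and $N/k$ |

The upper bounds do not depend on the lengths of the lifetimes or on mixing times. Informally, a planner without lifetimes must hold back until an arm has outlived most of its cohort, which costs one logarithm. With hidden states it must also pay to find the arms that need help. The value of such a discovery can grow quadratically in the residual lifetime, and this squares the logarithm.

## 2 Related work

Whittle [2] introduced restless bandits and the relaxation in which the budget holds on average. Mate et al. [3] studied the two-state arms used here over an infinite horizon, and [1] added known finite lifetimes. Verloop [4] and Zayas-Cabán et al. [5] give asymptotically optimal policies for bandits with arrivals and departures. Guha et al. [6] give constant-factor approximations for partially observed two-state arms. Each of these works compares a policy with an optimum that has the same information.

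The value of knowing a horizon has been studied in other models. Allaart [7] gives sharp comparisons between optimal stoppers with and without knowledge of a random horizon. Alijani et al. [8] obtain constant-factor prophet inequalities for perishable items under a monotone hazard rate. Akbarpour et al. [9] show that departure information is valuable in dynamic matching. In these models an action pays off at once. In ours it changes a hidden state and pays off over the rest of the lifetime. We know of no earlier bound on the value of lifetime information for restless arms.

We borrow several devices. Policies that pull until an unfavorable observation and then wait appear in [6]. Growing blocks are a form of the doubling trick, and exponentially weighted start times are familiar from randomized ski rental [10]. Our proofs do not rely on the theorems of [1].

## 3 Streaming bandits with unknown lifetimes

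An arm has state $s_t\in\{0,1\}$ at age $t$, where $1$ is good. At each age $t=0,\dots,L-1$ the planner may pull the arm, which reveals $s_t$. The state then moves according to $P^a$ if the arm was pulled and $P^p$ otherwise, and a reward $s_{t+1}$ accrues unobserved. At age $L\ge1$ the arm is seen to leave. As in [1], we assume
$$\delta_s:=P^a_{s1}-P^p_{s1}>0,\qquad \lambda:=P^p_{11}-P^p_{01}>0,\qquad \mu:=P^a_{11}-P^a_{01}>0 .$$
These imply $\lambda,\mu<1$. The *type* $(P^p,P^a,s_0)$ is revealed on arrival.

Each day $X$ arms arrive. Their (type, lifetime) pairs are drawn independently from a known, finitely supported law $\mathcal D$, with mean lifetime $\bar L$ and maximum $L_{\max}$. The mean population is $N=X\bar L$, and at most $k$ arms may be pulled each day. We write
$$\alpha=k/N,\qquad x=\ln(1/\alpha).$$

An *informed* policy learns $L$ on arrival, and a *blind* policy does not. Both may randomize. For a single arm with lifetime $\ell$, let $C_\ell$ be the expected number of pulls. Let $B_\ell$ be the *intervention benefit*, the performance measure of [1]: the expected reward minus that of never pulling.

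**Definition 1.** Let $\mathrm{Inf}$ and $\mathrm{Blind}$ be the maxima of $\mathbb E_{\mathcal D}B_L$ subject to $\mathbb E_{\mathcal D}C_L\le\alpha\bar L$, over informed and blind single-arm policies respectively. The *price of unknown lifetimes* is
$$\mathrm{Price}(\alpha)=\sup_{\mathcal D}\ \mathrm{Inf}/\mathrm{Blind}.$$

Proposition 1 below shows that these are the optimal benefits per arrival under the hard daily budget, up to a factor $1-o(1)$ when $k\gg\log(2L_{\max})$.

## 4 Methodology

We charge $m\ge0$ for each pull, which is equivalent to a passive subsidy. The *profit* of a policy is $\Pi_\ell=B_\ell-mC_\ell$. Our aim is one blind policy whose profit is good for all $\ell$ at once.

Subsection 4.1 reduces the problem to a simplified single arm, and Subsection 4.2 compares long and short horizons. Subsection 4.3 builds the policy and Subsection 4.4 gives its complexity. Subsection 4.5 treats the other observation models.

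### 4.1 Reductions to a single arm

Call a state $\sigma$ that maximizes $\delta_s$ *responsive*, and call the other state $\bar\sigma$ *quiet*. Put
$$\delta=\delta_\sigma,\quad \delta'=\delta_{\bar\sigma},\quad p=P^p_{\bar\sigma\sigma},\quad q=P^a_{\bar\sigma\sigma},\quad \nu=P^a_{\sigma\sigma}=q+\mu,$$
$$H(h)=\sum_{i<h}\lambda^i,\quad F(h)=\sum_{i<h}\nu^i,\quad G(h)=\sum_{i<h}\max\{\lambda,\mu\}^i,\quad R(h)=\delta\sum_{i+j<h}\lambda^i\nu^j,$$
with indices starting at $0$. Note that $R(h)=\delta H(h)+\nu R(h-1)$. An arm that has never been pulled is responsive at age $t$ with probability $z_t=pH(t)+\lambda^tz_0$, where $z_0\in\{0,1\}$.

**Fact 1.**

- (a) $H,F,G$ are nondecreasing, and their ratios to $h$ are nonincreasing.
- (b) If $t\le H(\ell)/2$, then $\lambda^t\ge\frac12$. Hence $H(h)\ge\frac12\min\{h,\lceil H(\ell)/2\rceil\}$.
- (c) $\frac12\delta H(h)F(h)\le R(h)\le\delta H(h)F(h)$.

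*Proof.* Part (a) is immediate. For (b), use $\lambda^t\ge1-t(1-\lambda)$ and $(1-\lambda)H(\ell)\le1$. For (c), the map $(i,j)\mapsto(h-1-j,h-1-i)$ injects the pairs in $\{0,\dots,h-1\}^2$ with $i+j\ge h$ into those with $i+j<h$, and lowers both coordinates. ∎

**Lemma 1.** Let $A_t$ indicate a pull at age $t$, and let $g_t$ be $\mathbb Es_t$ minus its value under never pulling. For every policy, $g_t\ge0$ and
$$B_\ell=\mathbb E\sum_{t<\ell}A_t\,\delta_{s_t}H(\ell-t).$$

*Proof.* We have $g_0=0$, $g_{t+1}=\lambda g_t+\mathbb E[A_t\delta_{s_t}]$ and $B_\ell=\sum_{t=1}^\ell g_t$. ∎

**Proposition 1.** Under the hard budget, the optimal long-run benefit per arrival of a blind planner is at most $\mathrm{Blind}$. For each $\eta\in(0,1)$ it is at least $(1-\eta)(1-L_{\max}e^{-\eta^2k/2})\,\mathrm{Blind}$. The same holds for informed planners and $\mathrm{Inf}$.

*Proof.* The argument is standard. A planner induces on each arm a single-arm policy with the same lifetime information, the other arms acting as a random seed. The arrivals of $T$ days receive at most $k(T+L_{\max})$ pulls. Averaging their policies and letting $T\to\infty$ gives the upper bound.

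Conversely, admit each arm with probability $1-\eta$ and let it request pulls by the optimal single-arm policy. On a day with more than $k$ requests, abandon all requesting arms. The number of requests is dominated by the number without abandonment, a sum of independent indicators with mean at most $(1-\eta)k$.

Fix an arm. By Chernoff's bound, with probability at least $1-L_{\max}e^{-\eta^2k/2}$ the other arms contribute fewer than $k$ to this sum on each of the $L_{\max}$ days from its arrival. This event is independent of the arm and ensures that its requests are granted. Lemma 1 expresses its benefit as the expectation of a nonnegative variable, so the lower bound follows. ∎

With belief $b$ of the good state and residual lifetime $h$, the optimal reward net of charges, counting the current state, satisfies $U_0(b)=b$ and
$$U_h(b)=b+\max\big\{U_{h-1}(P^p_{01}+\lambda b),\ -m+bU_{h-1}(P^a_{11})+(1-b)U_{h-1}(P^a_{01})\big\}.\tag{1}$$
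Subtracting the reward of never pulling gives the optimal profit $V_h(z;m)$, which we write in terms of the probability $z$ of the responsive state. By Lemma 1, $V_0=0$ and
$$V_h(z)=\max\big\{V_{h-1}(p+\lambda z),\ (z\delta+(1-z)\delta')H(h)-m+zV_{h-1}(\nu)+(1-z)V_{h-1}(q)\big\}.\tag{2}$$

In the *reduced arm*, a pull in the quiet state only reveals the state. Its optimal profit $V^\circ$ satisfies (2) with $\delta'=0$ and $q=p$.

**Lemma 2.**

- (a) $U_h(b)-b$ is convex and nondecreasing, and $U_h$ is $G(h+1)$-Lipschitz.
- (b) $V_h(z;m)$ is nondecreasing in $z$.
- (c) $V_\ell(z;m+\delta'G(\ell))\le V^\circ_\ell(z;m)\le V_\ell(z;m)$.

*Proof.* Part (a) follows by induction from (1), whose two branches multiply the Lipschitz constant by at most $\lambda$ and $\mu$. Part (b) follows by induction from (2), since $\delta\ge\delta'$ and $\nu>q$.

For (c), the reduction lowers one successor belief in (1) by $\delta'$. Apply this change with the original arm's $U_{h-1}$, where $h\le\ell$. By (a), it lowers the active branch by an amount in $[0,\delta'G(\ell)]$. Both inequalities follow by induction, because Bellman operators are monotone and the two arms have the same passive dynamics. ∎

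### 4.2 Benefit decay for short horizons

A *run* pulls an arm on consecutive days until a pull finds it quiet. Suppose a run starts with $h$ days left and probability $z$ of the responsive state. It makes $zF(h)$ expected pulls in the responsive state and at most one in the quiet state. By Lemma 1, its profit is at least
$$z\,(R(h)-mF(h))-m.\tag{3}$$

We first bound what a whole lifetime is worth, and then show how much of this a short window recovers. Define
$$Q(\ell)=\ell\,\delta H(\ell)\min\{1,pF(\ell)\},\qquad \Gamma(\ell)=\max_{0\le d\le\ell}pH(d)R(\ell-d).$$

**Lemma 3.** Let $M\ge0$ and $v_h=V_h^\circ(0;M)$.

- (a) $V^\circ_\ell(z;M)\le v_\ell+zR(\ell)$ and $v_\ell\le Q(\ell)$.
- (b) If $\Gamma(\ell)\le M$, then $v_\ell=0$.

*Proof.* (a) By Lemma 1, $v_h$ is nondecreasing in $h$. Inductively, (2) gives
$$V^\circ_h(1)\le v_{h-1}+\max\{R(h-1),\ \delta H(h)+\nu R(h-1)\}\le v_h+R(h).$$
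Since $V_h^\circ$ is convex, the first claim follows. Next, $v_h=V^\circ_{h-1}(p)\le v_{h-1}+pR(h-1)$, so $v_\ell\le\ell pR(\ell)$. Also $v_\ell\le\ell\delta H(\ell)$ by Lemma 1. Fact 1(c) now gives $v_\ell\le Q(\ell)$.

(b) We show by induction on $h\le\ell$ that $V^\circ_h(z)=0$ whenever $z\le pH(\ell-h)$. Each of $0$, $p$ and $p+\lambda z$ is at most $pH(\ell-h+1)$, so $V^\circ_{h-1}$ vanishes at these points. The passive branch of (2) is therefore zero. By (a), the active branch is at most $zR(h)-M\le0$. ∎

**Lemma 4.**

- (a) $V_h(z;0)\ge\frac12\delta'hG(h)$ for every $z$.
- (b) Let $1\le h\le\ell$ and $t\ge\ell/2$. If $m'\ge0$ satisfies
$$32m'\le\delta H(h)\min\{1,\ pH(\ell)F(h)/4\},\tag{4}$$
then $V_h(z_t;m')\ge\frac1{512}(h/\ell)^2Q(\ell)$.

*Proof.* (a) Pull every day. Then $g_{t+1}-\lambda g_t$ is the mean of $\delta_{s_t}$ under this policy, and $g_{t+1}-\mu g_t$ is its mean under never pulling. Both are at least $\delta'$. Hence $g_t\ge\delta'G(t)\ge\delta'tG(h)/h$ for $t\le h$, and we sum over $t$.

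(b) Let $d=\lceil H(\ell)/2\rceil\le t$ and $z=pH(d)$. Then
$$pH(\ell)/4\le pd/2\le z\le\min\{pd,z_t\}.$$
By Lemma 2, it suffices to bound $V^\circ_h(z;m')$. In the reduced arm, start a run on day $0$. Start each later run $d$ days after the last pull of the previous one, provided this is before day $h/2$. Every run then starts with belief $z$.

By Fact 1, each run has expected benefit at least $\frac18z\delta H(h)F(h)$. By (4), its expected charge is at most $2m'\max\{1,zF(h)\}\le\frac1{16}z\delta H(h)F(h)$.

Consecutive starts are $d+\xi$ days apart, where $\xi$ counts responsive pulls and $\mathbb E\min\{\xi,h\}=zF(h)$. At least one run occurs, so Wald's identity shows that the expected number of runs is at least $\max\{d,h\}/[2d(1+pF(h))]$. The profit is therefore at least
$$\frac{\delta}{64}\max\{d,h\}H(h)\,\frac{pF(h)}{1+pF(h)}.$$
By Fact 1, $\max\{d,h\}H(h)\ge hH(d)\ge hH(\ell)/4$, and the last fraction is at least $\frac h{2\ell}\min\{1,pF(\ell)\}$. ∎

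### 4.3 Proposed algorithm

Fix $m>0$ and $\varepsilon\in(0,1)$, and assume $x\ge6$. Asymptotic notation in this subsection refers to $x\to\infty$. It may depend on $\varepsilon$, but is uniform in the arm, in $m$ and in $\ell$.

Call a blind policy *safe* if $\Pi_\ell\ge-m\alpha\ell$ for all $\ell$. The algorithm combines three safe policies.

**Reinvest.** Divide the ages into blocks $[t_j,t_{j+1})$ of length $h_j=\max\{1,\lfloor t_j/(14x)\rfloor\}$, with $t_0=0$. Toss an independent coin at the start of each block. With probability $\gamma_j$, follow the optimal policy for horizon $h_j$ and charge $3m$ from the current belief. Otherwise stay passive throughout the block.

Let $c_j\le h_j$ be the expected number of pulls in the block if it is played, and let $w_j=\Pi_{t_j}$. Both are deterministic numbers. Set $\gamma_j=1$ if $h_j=1$ or $c_j=0$, and otherwise
$$\gamma_j=\min\Big\{1,\ \frac{w_j/2+m\alpha t_j}{mc_j}\Big\}.$$

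**Lemma 5.** Reinvest is safe, and $\Pi_1\ge V_1(z_0;3m)$. Let $\ell\ge2$ and $W\ge0$. Suppose that $V_h(z_t;3m)\ge(h/\ell)^2W$ whenever $t\ge\ell/2$ and $\ell/(56x)\le h\le\ell$. Then $\Pi_\ell\ge W/(672x)-m\alpha\ell$.

*Proof.* By Lemma 1, the mean belief of the good state at age $t_j$ is at least its passive value. Lemma 2(a) and Jensen's inequality show that a played block adds at least $V_{h_j}(z_{t_j};3m)+2mc_j$ to the profit. A skipped block adds a nonnegative amount, since $g_t\ge0$. Thus
$$w_{j+1}\ge w_j+\gamma_j\big(V_{h_j}(z_{t_j};3m)+2mc_j\big).\tag{5}$$
So $w_j$ is nonnegative and nondecreasing, and the bound on $\Pi_1$ holds.

If $t_j<\ell<t_{j+1}$, then $h_j\ge2$ and the unfinished block loses at most $\gamma_jmc_j$. Hence
$$\Pi_\ell\ge w_j/2-m\alpha\ell\qquad(t_j\le\ell<t_{j+1}),\tag{6}$$
which proves safety.

Consider the blocks that start in $[\ell/2,\ell)$ and have $\gamma_j<1$. Each has $w_j<2m\ell$, and (5) gives $w_{j+1}\ge2w_j+m\alpha\ell$. There are therefore at most $3+\log_2(1/\alpha)\le2x$ of them. Each has length at most $\ell/(14x)$, as do the at most two blocks that straddle the ends of the interval.

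The interval contains at least $\ell/3$ days. So the blocks inside it with $\gamma_j=1$ have total length at least $\ell/3-(2x+2)\ell/(14x)\ge\ell/6$. Each has length at least $\ell/(56x)$, and by (5) they add at least $W/(336x)$ in total. Now apply (6). ∎

An arm that enrolls in the responsive state may offer a benefit that disappears before the blocks are funded. The second policy collects it.

**Lemma 6 (Early Run).** If $z_0=1$, there is a safe policy with $\Pi_\ell\ge R(\ell)/32$ whenever $\delta H(\ell)\ge700xm$.

*Proof.* Let $r$ be the least such $\ell$, and never pull if there is none. Let $n$ be least with $\delta H(n)\ge24m$. The policy makes one run, starting at an age $t\le H(r)/2$, so that $z_t\ge\frac12$. By (3) and Fact 1(c), with $h\ge n$ days left the run has profit at least
$$\tfrac12F(h)\big(\tfrac12\delta H(h)-3m\big)\ge\tfrac3{16}\delta H(h)F(h)\ge4mF(n).\tag{7}$$
With fewer days left it loses at most $2mF(n)$. If $n=1$, start at age $0$, and (7) gives both claims.

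If $n\ge2$, then $H(n-1)<24H(r)/(700x)$, so Fact 1(b) gives $n\le2(n-1)\le96H(r)/(700x)$. Put $J=\lceil2x\rceil$, so that $Jn\le H(r)/2$. Start at age $jn$ with probability proportional to $2^j$, for $0\le j\le J$.

For any $\ell$, at most one $j$ has $0<\ell-jn<n$. If $j\ge1$, its loss is covered by the profit of start $j-1$. If $j=0$, its expected loss is at most $2^{-J}m\ell\le m\alpha\ell$. The policy is therefore safe. For $\ell\ge r$, every start leaves at least $\ell/2\ge n$ days, and (7) gives $\Pi_\ell\ge\frac3{64}R(\ell)$. ∎

These two policies suffice for an $O(x^2)$ bound. The leading constant is decided by the lifetimes for which (4) fails.

**Definition 2.** Let $M=(1+\varepsilon/2)x^2m/6$ and $\hat h=\lceil\ell/(56x)\rceil$. A lifetime $\ell$ is *critical* if
$$\delta H(\ell)>M,\qquad \Gamma(\ell)>M,\qquad p\delta H(\ell)H(\hat h)F(\hat h)<384m.$$

Extend $H$ to real arguments by $H(t)=(1-\lambda^t)/(1-\lambda)$.

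**Lemma 7.** If $\ell$ is critical, then
$$\ell=\Omega(x),\qquad \lambda^\ell,\nu^\ell=\Omega(1),\qquad p\delta\ell^3=\Theta(x^2m),\qquad p\ell^2=O(1),$$
and
$$\Gamma(\ell)\le(1+o(1))\,\frac{p\delta}6\Big(\int_0^\ell\sqrt{H}\Big)^2.\tag{8}$$

*Proof.* Since $\Gamma(\ell)\le p\delta H(\ell)^2F(\ell)$, the ratios $H(\ell)/H(\hat h)$ and $F(\ell)/F(\hat h)$ have product $\Omega(x^2)$. Each is at most $\ell/\hat h\le56x$. So each is $\Omega(x)$, and $\ell=\Omega(x)$.

The first ratio is at most $1/(1-\lambda^{\hat h})$. Thus $\lambda^{\hat h}\ge1-O(1/x)$ and $\lambda^\ell=\Omega(1)$. The same argument applies to $\nu$, the case $\nu=1$ being trivial. It follows that $H(t),F(t)=\Theta(t)$ for $t\le\ell$.

The third condition of Definition 2 now gives $p\delta\ell^3=O(x^2m)$, and the second gives $p\delta\ell^3>M$. Dividing the former by $\delta\ell>M$ gives $p\ell^2=O(1)$.

For (8), write $H(t)=\kappa t\psi(t)$, where $\psi(t)=\int_0^1\lambda^{tu}du$ and $\kappa=-\ln\lambda/(1-\lambda)=1+o(1)$. Let $d+h=\ell$ and $0<t\le h$. Chebyshev's integral inequality and the monotonicity of $\psi$ give
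$$\psi(d)\psi(t)\le\psi(d+t)\le\psi(t\ell/h).$$
Hence
$$H(d)\int_0^hH\le\kappa^2d\int_0^ht\,\psi(t\ell/h)\,dt=\kappa\,\frac{dh^2}{\ell^2}\int_0^\ell H\le\kappa\,\frac{4\ell}{27}\int_0^\ell H.$$
Also $R(h)\le\delta\sum_{i\le h}H(i)\le\delta\big(\int_0^hH+\ell\big)$, and $\ell^2=o\big(\ell\int_0^\ell H\big)$. Therefore $\Gamma(\ell)\le(1+o(1))\,p\delta\,\frac{4\ell}{27}\int_0^\ell H$.

Berwald's inequality [11] states that, for a nonnegative concave $f$ on $[0,\ell]$, the quantity $\big(\frac{s+1}\ell\int_0^\ell f^s\big)^{1/s}$ is nonincreasing in $s>0$. Comparing $s=1$ with $s=\frac12$ gives $\ell\int_0^\ell H\le\frac98\big(\int_0^\ell\sqrt H\big)^2$, and (8) follows. ∎

**Lemma 8 (Late Run).** If $z_0=0$ and $x$ is large, there is a safe policy with $\Pi_\ell=\Omega(xm)$ for every critical $\ell$.

*Proof.* Let $r$ be the least critical lifetime, and never pull if there is none. We use Lemma 7 at $r$ throughout. Fix $\zeta\in(0,\frac17)$ with $(1-7\zeta)^2(1+\varepsilon/2)>1$, and set
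$$t_-=\lceil\zeta r\rceil,\quad t_+=\lfloor(1-\zeta)r\rfloor,\quad n=\lceil r/\sqrt x\rceil=o(r),\quad \rho_t=(1-\zeta)\sqrt{\delta z_t/m}.$$
The policy makes one run. It starts at age $t\in[t_-,t_+]$ with probability $f_t\propto\exp\sum_{i\le t}\rho_i$, and $f_t=0$ for other $t$.

*Runs with $h\ge n$ days left.* Here $\delta H(h)\ge M/\sqrt x\ge4m$, so $mF(h)\le R(h)/2$. By (3), the profit is at least
$$z_tR(n)/2-m=\Omega(p\delta rn^2)-m=\Omega(xm).$$
If $\ell\ge r$, every run is of this kind, which proves the claimed bound. It remains to prove safety for $\ell<r$.

*Lifetimes $t_-+n\le\ell<r$.* We show that the starts $\ell-h$ with $1\le h\le n$ have nonnegative total profit. Put $\rho=\rho_\ell=\Theta(x/r)$ and $u=e^{-\rho}$. Uniformly for these $h$,
$$z_{\ell-h}=(1-o(1))z_\ell,\qquad R(h)=(1-o(1))\,\delta\tbinom{h+1}2,\qquad z_{\ell-h}F(h)\le prn=o(1).$$
Since $(1-\zeta)^{-2}>1+2\zeta$, (3) shows that the profit of this start is at least $m\chi(h)$, where
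$$\chi(h)=(1+2\zeta)\rho^2\tbinom{h+1}2-(1+\zeta).$$

The numbers $(1-u)^3u^{h-1}\binom{h+1}2$ are the probabilities that a sum of three independent geometric variables on $\{0,1,\dots\}$ equals $h-1$. Their total over $h>n$ is thus at most $3u^{n/3}$. This is $o(1)$, because $\rho n=\Omega(\sqrt x)$. Using $1-u\le\rho$, we obtain
$$(1-u)\sum_{h=1}^nu^{h-1}\chi(h)\ge(1+2\zeta)(1-o(1))-(1+\zeta)\ge0.$$

Because $\rho_t\le\rho$ for $t\le\ell$, the ratio $f_{\ell-h}/u^{h-1}$ is nondecreasing on $1\le h\le n$. So is $\chi$. Chebyshev's sum inequality with weights $u^{h-1}$ gives $\sum_{h\le n}f_{\ell-h}\chi(h)\ge0$. Earlier starts are profitable by the previous step, so $\Pi_\ell\ge0$.

*Lifetimes $\ell<t_-+n$.* Compare the first $n$ possible starts with the last $n$. The run begins before age $\ell$ with probability at most $e^{-\Lambda}$, where $\Lambda=\sum_{i=t_-+n}^{t_+-n}\rho_i$.

This sum omits at most $3\zeta r$ of the indices $1,\dots,r$. Since $\sqrt H$ is increasing and concave, we have $\sum_{i=1}^r\sqrt{H(i)}\ge\int_0^r\sqrt H\ge\frac r2\sqrt{H(r)}$. Together with (8) and $\Gamma(r)>M$, this gives
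$$\Lambda\ge(1-7\zeta)\sqrt{\frac{p\delta}m}\int_0^r\sqrt H\ge(1-7\zeta-o(1))\sqrt{\frac{6M}m}\ge x.$$
Hence $\Pi_\ell\ge-m\ell e^{-x}=-m\alpha\ell$. ∎

**Algorithm 1.** When an arm arrives, toss a fair coin. On heads, follow Reinvest. On tails, follow Early Run if the arm enrolls responsive, and Late Run otherwise.

**Theorem 1 (One policy for all lifetimes).** For every $\varepsilon\in(0,1)$ there are $c,x_0>0$ such that the following holds for $x\ge x_0$ and $K=(1+\varepsilon)x^2/6$. For every type and every $m>0$, Algorithm 1 satisfies
$$\Pi_\ell\ge\frac cx\,V_\ell(z_0;Km)-m\alpha\ell\qquad\text{for all }\ell\ge1.$$

*Proof.* Write $V=V_\ell(z_0;Km)$, and call $\Pi_\ell+m\alpha\ell$ the *surplus* of a policy. Both components have nonnegative surplus, so it suffices to show that their surpluses add up to $\Omega(V/x)$.

Lemma 5 covers $\ell=1$, so assume $\ell\ge2$ and $V>0$. Lemma 1 then forces $\delta H(\ell)>Km$. By Lemma 6, the second component has surplus at least $z_0R(\ell)/32$. Below, $h$ and $t$ range as in Lemma 5.

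*Case 1: $\delta'G(\ell)>700xm$.* A policy makes at most $\ell$ pulls, so Lemmas 2(c) and 3(a) give
$$V\le V_\ell(z_0;0)\le\ell\delta'G(\ell)+Q(\ell)+z_0R(\ell).$$
Lemma 4(a) gives $V_h(z_t;0)\ge6mh$, and hence $V_h(z_t;3m)\ge\frac12V_h(z_t;0)$. By Lemma 4(a), and Lemma 4(b) with $m'=0$, Lemma 5 applies with $W=\Omega(\ell\delta'G(\ell)+Q(\ell))$. This covers the first two terms.

*Case 2: $\delta'G(\ell)\le700xm$.* For large $x$ we have $Km\ge M+\delta'G(\ell)$. Lemmas 2(c) and 3(a) give $V\le v_\ell+z_0R(\ell)$, with $v_\ell\le Q(\ell)$. If $v_\ell=0$ we are done. Otherwise $\Gamma(\ell)>M$ by Lemma 3(b), and there are three possibilities.

- If $\ell$ is not critical, the third condition of Definition 2 fails. Also $\delta H(h)\ge Km/(56x)\ge96m$. So (4) holds with $m'=3m$, and Reinvest has surplus $\Omega(Q(\ell)/x)$.
- If $\ell$ is critical and $z_0=0$, then $Q(\ell)\le p\delta\ell^3=O(x^2m)$, and Late Run has surplus $\Omega(xm)$.
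- If $\ell$ is critical and $z_0=1$, then $Q(\ell)\le2p\ell R(\ell)=O(R(\ell))$, and Early Run suffices. ∎

**Theorem 2.** $\mathrm{Price}(\alpha)\le(\frac16+o(1))\ln^2(1/\alpha)$ as $\alpha\to0$.

*Proof.* Let $y=\alpha\bar L$ and $m=(1-\varepsilon)\mathrm{Inf}/(Ky)$. The optimal informed policy shows that
$$\mathbb E_{\mathcal D}V_L(z_0;Km)\ge\mathrm{Inf}-Kmy=\varepsilon\,\mathrm{Inf}.$$
Let $B$ and $C$ be the mean benefit and number of pulls of Algorithm 1 under $\mathcal D$. Since $my=O(\mathrm{Inf}/x^2)$, Theorem 1 gives, for large $x$,
$$B-mC\ge c\varepsilon\,\mathrm{Inf}/x-my\ge my.$$
Admit each arm to the algorithm with probability $\min\{1,y/C\}$. This meets the budget and has benefit at least $my=(1-\varepsilon)\mathrm{Inf}/K$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

### 4.4 Complexity analysis

An arm has $O(L_{\max})$ reachable beliefs at each age. Solving the block problems and propagating the belief distribution therefore take $O(L_{\max}^2)$ arithmetic operations per type. Finding $r$ in Lemmas 6 and 8 costs no more, since lifetimes above $L_{\max}$ can be ignored. Even if every arm needs its own tables, the cost is $O(XL_{\max}^2)$ per day.

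The law $\mathcal D$ enters only through $m$ and the admission probability. These are computed once, from the linear program for $\mathrm{Inf}$ and one evaluation of the policy.

### 4.5 Other observation models

**Theorem 3.** If both planners observe all states on all days, the price is $O(\log(1/\alpha))$ as $\alpha\to0$. If they observe only pulled arms and have only a prior on $s_0$, the price is at most $1/\alpha$.

*Proof.* Under full observation, impose (1) and (2) at the beliefs $0$ and $1$, and extend affinely. The slope $D_h$ of $U_h$ satisfies
$$D_h=1+\lambda D_{h-1}+(\delta_1D_{h-1}-m)^+-(\delta_0D_{h-1}-m)^+.$$
Since $\delta_1-\delta_0=\mu-\lambda$, this lies between $1+\lambda D_{h-1}$ and $1+\mu D_{h-1}$. So $1\le D_h\le G(h+1)$, and $D_h-H(h+1)$ is zero or has the sign of $\delta_1-\delta_0$. This proves Lemma 2(a,b). The proofs of Lemmas 2(c), 3(a), 4(a), 5 and 6 are unchanged.

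In Lemma 4(b), pulls of the reduced arm in the quiet state can now be omitted. So (4) weakens to $32m'\le\delta H(h)$.

Take $K=Ax$ with $A\ge96\cdot56$. In the proof of Theorem 1, use $M=0$ in Case 2. The weakened condition always holds there with $m'=3m$, so Reinvest covers $Q(\ell)$, and Late Run can be replaced by never pulling. Theorem 1 thus holds for this $K$, with $c$ independent of $A$. The proof of Theorem 2, with $\varepsilon=\frac12$ and $A\ge2/c$, bounds the price by $2Ax$.

For the second claim, every policy satisfies $\mathbb Es_{t+1}\le P^a_{01}+\mu\,\mathbb Es_t$, with equality if it always pulls. Always pulling therefore maximizes every $B_\ell$. Doing so on a random fraction $\alpha$ of the arms is blind and feasible, and earns at least $\alpha\,\mathrm{Inf}$. ∎

## 5 Adversarial domains

We now construct populations that match these bounds. Each has a single type, with a parameter $\theta\to0$ while $\alpha$ stays fixed. Asymptotic notation inside the proofs refers to $\theta$. A blind policy is a mixture of finitely many deterministic ones, so it suffices to bound their benefit per pull.

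### 5.1 Rare lapses and rising dropout

**Theorem 4.** For large $x$, $\mathrm{Price}(\alpha)\ge\frac16(x-3\ln x)^2$. Together with Theorem 2,
$$\mathrm{Price}(k/N)=\Big(\frac16+o(1)\Big)\ln^2(N/k).$$

*Proof.* Patients enroll in the good state, and
$$P^p_{10}=P^p_{01}=\theta,\qquad P^a_{01}=2\theta,\qquad P^a_{10}=\theta-\theta^3.$$
The bad state is responsive, with $p=\delta=\theta$, $\delta'=\theta^3$ and $\lambda,\nu\to1$.

Let $r=3\lceil x^2\rceil$ and $\rho=3(x-3\ln x)/(2r)\le1/(2x)$. Lifetimes are at most $r$, with
$$\Pr(L=t+1\mid L>t)=\rho\sqrt{t/r}\qquad(0\le t\le r-2).$$
For large $x$,
$$\Pr(L=r)\ge\exp\Big(-\frac{2r\rho}{3(1-\rho)}\Big)\ge\frac{\alpha x^3}e\ge\alpha r\ge\alpha\bar L.$$
The informed planner can thus spend its whole budget on runs that start at age $r/3$ on arms with $L=r$. Its benefit per pull is
$$(1+o(1))\,\theta^2\,\frac r3\binom{2r/3+1}2\ge(1+o(1))\,\frac{2}{27}\theta^2r^3.$$

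Now take a deterministic blind policy that sometimes pulls. Let $\mathcal T\ne\emptyset$ be the set of ages at which it pulls while it has seen only good states. It makes at least $(1-O(\theta))\sum_{t\in\mathcal T}\Pr(L>t)$ pulls in expectation.

The first pull that finds the bad state must occur at an age in $\mathcal T$. Given $L$, it occurs at age $t$ with probability at most $\theta t$. By Lemma 1, the benefit is at most
$$\theta^2\sum_{t\in\mathcal T}t\,\Pr(L>t)\,\mathbb E\Big[\tbinom{L-t+1}2\,\Big|\,L>t\Big]+O(\theta^3).$$

The hazard rate is nondecreasing. So, given $L>t\ge1$, the variable $L-t$ is dominated by a geometric variable $Y\ge1$ with success probability $\rho\sqrt{t/r}$. For this variable, $\mathbb E\binom{Y+1}2=r/(\rho^2t)$. The blind benefit per pull is therefore at most $(1+o(1))\theta^2r/\rho^2$.

Letting $\theta\to0$, the price is at least $\frac2{27}(r\rho)^2=\frac16(x-3\ln x)^2$. ∎

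### 5.2 Visible states and hidden enrollment states

**Theorem 5.** For large $x$, the price is at least $x-3\ln x$ under full observation. It is at least $1/(4\alpha)$ when the planners have only a prior on $s_0$.

*Proof.* For full observation, use the same arm and the same $r$, but enroll the arm in the bad state. Let the hazard rate be the constant $\rho'=(x-3\ln x)/r$, with lifetimes truncated at $r$. As before, $\Pr(L=r)\ge\alpha\bar L$. The informed planner pulls these arms at age $0$ and earns $(1+o(1))\theta r$ per pull. A blind pull earns at most $\theta\,\mathbb E[L-t\mid L>t]\le\theta/\rho'$. The price is thus at least $r\rho'=x-3\ln x$.

For a hidden enrollment state, take
$$\Pr(s_0=1)=\theta,\qquad P^p_{01}=\theta^2,\qquad P^p_{11}=P^a_{01}=2\theta^2,\qquad P^a_{11}=1.$$
Let $L=r':=1+\lfloor1/(2\alpha)\rfloor$ with probability $2\alpha$, and $L=1$ otherwise, so that $\bar L\le2$. The informed planner spends its whole budget on runs that start at age $0$ on long-lived arms. It earns $(1+o(1))\theta r'$ per pull.

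A deterministic blind policy that pulls at age $0$ makes at least one pull and earns at most $\theta\bar L+O(\theta^2)$. One that first pulls later makes at least $2\alpha$ pulls in expectation and earns $O(\theta^2)$. The price is therefore at least $r'/2\ge1/(4\alpha)$. ∎

## 6 Conclusion

In streaming bandits, knowing when arms will leave is worth a factor of $(\frac16+o(1))\ln^2(N/k)$ in the worst case. One observation at enrollment separates this polylogarithmic loss from a linear one, and observing every day removes one further logarithm. The results concern steady arrivals and large budgets, and they are asymptotic in $N/k$. The constants hidden in our upper bounds are large, and we have not evaluated Algorithm 1 on data. The exact price at moderate caseloads remains open.
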